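\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Horn}{\ensuremath{\textit{Horn-}\mathcal{ALCHI}}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\RE}{\mathfrak{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\p}[1]{\mathtt{#1}}
\newcommand{\acc}{q_{\mathit{acc}}}
\newcommand{\init}{q_{\mathit{init}}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\DLA}{\mathbf{DLA}}
\newcommand{\tr}[3]{#1 \rightsquigarrow_{#2} #3}

\begin{document}

\title{A Short Proof That Stratified DL Automata\\ Can Be Rewritten into GQL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof That Stratified DL Automata Can Be Rewritten into GQL}
\institute{}
\maketitle

\begin{abstract}
Carral, Gruson, and Mani\`ere showed that an atomic query under positive \Horn{} rules can be rewritten into a union of conjunctive two-way regular path queries, and hence into GQL, whenever the DL automaton of its normal form is stratified.
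We give a short proof of this theorem.
In a smallest accepting run of a stratified automaton, no state branches twice along the same path.
For every DL automaton and every $k$, a direct recursion on $k$ yields a positive query that describes the accepting runs branching at most $k$ times along each path.
The theorem follows from these two facts, with no strata and no closure under $\varepsilon$-transitions.
\end{abstract}

\section{Introduction}

An ontology lets a query return facts that are implied by a database without being stored in it.
Description Logics (DLs) are the usual languages for writing ontologies, and the axioms of Horn DLs such as \Horn{} can be read as rules.
These rules may be recursive in more than one way.

\begin{example}\label{ex:rules}
The rule set $\R$ below says that a host is at \texttt{Risk} if it runs an \texttt{Exp}osed service, and relates exposure to being \texttt{Vuln}erable and \texttt{Pub}lic.
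\begin{align*}
\p{Calls}(x,y) \wedge \p{Vuln}(y) &\to \p{Vuln}(x) &
\p{Vuln}(x) \wedge \p{Pub}(x) &\to \p{Exp}(x) \\
\p{Runs}(x,y) \wedge \p{Exp}(y) &\to \p{Risk}(x) &
\p{Exp}(x) &\to \p{Pub}(x)
\end{align*}
Together with $\{\p{Runs}(s,a), \p{Pub}(a), \p{Calls}(a,b), \p{Vuln}(b)\}$, it entails $\p{Risk}(s)$.
The recursion on \texttt{Vuln} travels through the data but involves no conjunction of classes.
The recursion between \texttt{Exp} and \texttt{Pub} involves such a conjunction but stays at one constant.
\end{example}

A \emph{rewriting} compiles the rules into a query that a database system can evaluate on the stored facts alone.
The graph query standard GQL is an attractive target, since it can express unions of conjunctive two-way regular path queries (UC2RPQs)~\cite{gpc}.

\begin{example}\label{ex:rewriting}
A fact set entails $\p{Risk}(s)$ under $\R$ exactly when it satisfies
\begin{align*}
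\p{Risk}(s) &\vee \exists y . \big[\p{Runs}(s,y) \wedge \p{Exp}(y)\big] \\
&\vee \exists y, z . \big[\p{Runs}(s,y) \wedge \p{Pub}(y) \wedge \p{Calls}^*(y,z) \wedge \p{Vuln}(z)\big].
\end{align*}
The first recursion has become a Kleene star.
The second has disappeared, because going around it only leads back to the fact that was to be derived.
\end{example}

Carral, Gruson, and Mani\`ere~\cite{cgm} found a general condition under which such a rewriting exists.
They normalise a query with positive \Horn{} rules and translate it into a \emph{DL automaton}.
Their main theorem turns every \emph{stratified} DL automaton into an equivalent positive two-way regular path query (PQ).
To prove it, they close the automaton under $\varepsilon$-transitions, which may branch, define a PQ by recursion on strata, and establish each of the two inclusions by induction on strata.

\paragraph{Contributions.}
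We give a shorter proof, which covers all stratified DL automata.
The observation in Example~\ref{ex:rewriting} holds in general: if a run branches twice in the same state along one path, then stratification forces both branchings to happen at the same constant, and the part between them can be cut out (Lemma~\ref{lem:cut}).
It therefore suffices to describe the runs that branch a bounded number of times along each path, and this is easy for any DL automaton (Lemma~\ref{lem:formula}).
These two lemmas, in Section~\ref{sec:main}, are the whole argument; the only outside result they need is Kleene's theorem.

Sections~\ref{sec:automata} and~\ref{sec:gql} supply the routine steps from rules to automata and from PQs to GQL.
Like~\cite{cgm}, they cite~\cite{eiter} for the removal of existential rules and~\cite{gpc} for the inclusion of UC2RPQs in GQL.
We use the definitions of~\cite{cgm} but none of its lemmas.
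Section~\ref{sec:related} discusses related work and Section~\ref{sec:conclusions} concludes.
Our PQ is not the one written down in~\cite{cgm}.
For completeness, the appendix verifies that formula too, after three small corrections; nothing else depends on the appendix.

\section{Preliminaries}

\paragraph{Facts.}
\emph{Classes} are unary predicates and \emph{roles} are binary predicates.
A \emph{role expression} is a role $\p{R}$ or its inverse $\p{R}^-$.
We read $\p{R}^-(t,u)$ as $\p{R}(u,t)$ and put $(\p{R}^-)^- = \p{R}$.
A \emph{fact} is an atom whose arguments are constants.
A \emph{fact set} $\F$ is a finite set of facts, and $\dom(\F)$ is the set of constants occurring in it.

\paragraph{Rules.}
A \emph{positive \Horn{} rule} has one of the forms
\begin{align}
\p{A}_1(x) \wedge \dots \wedge \p{A}_n(x) &\to \p{B}(x) \qquad (n \geq 0), \label{r:conj} \\
\p{E}(x,y) \wedge \p{A}(y) &\to \p{B}(x), \label{r:step} \\
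\p{A}(x) &\to \exists y . \p{R}(x,y) \wedge \p{B}(y), \label{r:exists} \\
\p{E}(x,y) &\to \p{R}(x,y), \label{r:role}
\end{align}
where $\p{A}$, $\p{A}_i$, and $\p{B}$ are classes, $\p{R}$ is a role, and $\p{E}$ is a role expression.
These are the seven forms of~\cite{cgm}, grouped into four.
A \emph{model} of a rule set $\R$ and a fact set $\F$ is a possibly infinite set of facts that contains $\F$ and satisfies $\R$, with quantifiers ranging over the constants occurring in the model.
A \emph{\Horn{} query} is a pair $\langle \R, \p{D}(s) \rangle$ of a finite set of such rules and a class fact.
It \emph{holds} in $\F$ if $\p{D}(s)$ belongs to every model of $\R$ and $\F$.
It is \emph{normal} if all its rules have form \eqref{r:conj} or~\eqref{r:step}.

\paragraph{Path Queries.}
\emph{Regular expressions} are built from $\varepsilon$ and role expressions by union, concatenation, and star.
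By Kleene's theorem~\cite{kleene}, one can compute such an expression for the language of any finite word automaton over role expressions, provided that this language is not empty.
A \emph{path atom} $\RE(c,d)$ holds in $\F$ if there are a word $\p{E}_1 \cdots \p{E}_n$ in the language of $\RE$ and constants $c = e_0, \dots, e_n = d$ in $\dom(\F)$ with $\p{E}_i(e_{i-1},e_i) \in \F$ for all $1 \leq i \leq n$.
A \emph{PQ} is a sentence built from $\top$, class atoms, and path atoms using $\wedge$, $\vee$, and $\exists$, where variables range over $\dom(\F)$.
A \emph{UC2RPQ} is a disjunction of existentially quantified, non-empty conjunctions of class and path atoms.
Queries of any kind are \emph{equivalent} if they hold in the same fact sets.

\section{From \Horn{} Queries to DL Automata}\label{sec:automata}

The constructions in this section come from~\cite[Sections~3 and~4]{cgm}.
We begin with the automata, giving names to their three kinds of transitions.

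\begin{definition}\label{def:automaton}
A \emph{DL automaton} $\A = \langle s, Q, \init, \delta \rangle$ consists of a constant $s$, a finite set $Q$ of states containing $\init$ and the accepting state $\acc$, and a finite set $\delta$ of transitions over $Q$.
Each transition is
\begin{itemize}
\item a \emph{move} $\tr{p}{\p{S}}{\{r\}}$, where $\p{S}$ is $\varepsilon$ or a role expression (a \emph{role move});
\item a \emph{test} $\tr{p}{\p{C}}{\{\acc\}}$, where $\p{C}$ is a class; or
\item a \emph{fork} $\tr{p}{\varepsilon}{P}$, where $|P| \geq 2$.
\end{itemize}
No transition leaves $\acc$, and every other state has a move or a test to $\acc$.
\end{definition}

This definition builds in the three conditions of~\cite[Remark~1]{cgm}.
No generality is lost, since in~\cite{cgm} they are part of the definition of a stratified automaton.

\begin{definition}
A \emph{run} of $\A$ over $\F$ is a finite rooted tree with labels in $Q \times \dom(\F)$, in which every inner node, labelled $\langle p, c \rangle$ say, \emph{uses} one transition leaving $p$:
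\begin{itemize}
\item for a move $\tr{p}{\p{S}}{\{r\}}$, it has a single child $\langle r, d \rangle$, where $d = c$ if $\p{S} = \varepsilon$ and $\p{S}(c,d) \in \F$ otherwise;
\item for a test $\tr{p}{\p{C}}{\{\acc\}}$, it has a single child $\langle \acc, c \rangle$, and $\p{C}(c) \in \F$;
\item for a fork $\tr{p}{\varepsilon}{P}$, it has one child $\langle r, c \rangle$ for each $r \in P$.
\end{itemize}
The run is \emph{from} the label of its root, and is \emph{accepting} if all its leaves carry $\acc$.
As a query, $\A$ \emph{holds} in $\F$ if $s \in \dom(\F)$ and there is an accepting run from $\langle \init, s \rangle$.
\end{definition}

A \Horn{} query $\langle \R, \p{D}(s) \rangle$ is \emph{normalised} in two steps.
First, let $\sqsubseteq$ be the least preorder on role expressions such that $\p{E} \sqsubseteq \p{R}$ and $\p{E}^- \sqsubseteq \p{R}^-$ for each rule~\eqref{r:role}.
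Delete these rules and, for each rule~\eqref{r:step} and each $\p{E}' \sqsubseteq \p{E}$, add $\p{E}'(x,y) \wedge \p{A}(y) \to \p{B}(x)$.
The added rules follow from $\R$.
Conversely, a model of the new rules becomes a model of $\R$, with the same constants and class facts, once we insert $\p{E}(c,d)$ whenever $\p{E}'(c,d)$ is present and $\p{E}' \sqsubseteq \p{E}$.
So this step preserves equivalence.

Second, apply the Datalog translation of Eiter et al.~\cite[Tables~2 and~3, Theorem~3]{eiter}.
In the case at hand, it computes from a finite set of rules of forms \eqref{r:conj}--\eqref{r:exists} a finite set of rules of forms \eqref{r:conj} and~\eqref{r:step} that entails the same class facts over every fact set.
The result is an equivalent normal query.

\begin{definition}
For a normal query $\gamma = \langle \R, \p{D}(s) \rangle$, the DL automaton $\DLA(\gamma)$ has constant $s$, initial state $q_{\p{D}}$, and, besides $\acc$, a state $q_{\p{C}}$ for each class $\p{C}$ in $\gamma$.
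Its transitions are
\begin{itemize}
\item $\tr{q_{\p{C}}}{\p{C}}{\{\acc\}}$ for each such class;
\item $\tr{q_{\p{B}}}{\varepsilon}{\{q_{\p{A}_1}, \dots, q_{\p{A}_n}\}}$ for each rule~\eqref{r:conj}, with target $\{\acc\}$ if $n = 0$;
\item $\tr{q_{\p{B}}}{\p{E}}{\{q_{\p{A}}\}}$ for each rule~\eqref{r:step}.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:dla}
Every normal query $\gamma$ is equivalent to $\DLA(\gamma)$.
\end{proposition}
\begin{proof}
Given $\F$, let $\M$ consist of $\F$ and all facts $\p{B}(c)$ for which there is an accepting run from $\langle q_{\p{B}}, c \rangle$.
A transition leaving $q_{\p{B}}$ either tests for $\p{B}$ or reads a rule with head $\p{B}$ backwards.
Hence, by induction on runs, every model contains $\M$.
Thanks to the tests, every fact of $\M$ over a class of $\gamma$ has an accepting run.
So if the body of a rule holds in $\M$, the transition for that rule combines the runs for the body into a run for the head.
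Thus $\M$ is the least model, and it contains $\p{D}(s)$ exactly when $\DLA(\gamma)$ holds in $\F$.
\qed
\end{proof}

\section{From Stratified Automata to Positive Queries}\label{sec:main}

We now state the condition of~\cite[Definition~5]{cgm} and prove the main theorem.

\begin{definition}
The \emph{graph} of a DL automaton has an edge from $p$ to $r$ for each transition $\tr{p}{\p{S}}{P}$ and each $r \in P$.
Role moves give \emph{role edges} and forks give \emph{fork edges}.
We write $q \succ p$ if some walk from $q$ to $p$ traverses a role edge and, later, a fork edge.
The automaton is \emph{stratified} if $\succ$ is acyclic.
\end{definition}

Throughout this section, $\A = \langle s, Q, \init, \delta \rangle$ is a DL automaton, $\F$ is a fact set, and $m$ is the number of states that have an outgoing fork.
A \emph{fork node} of a run is a node that uses a fork.
The \emph{fork depth} of a run is the largest number of fork nodes on a path from the root to a leaf.

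\subsection{Bounding the Fork Depth}

The next lemma is the only place where our proof uses stratification.

\begin{lemma}\label{lem:cut}
If $\A$ is stratified and has an accepting run over $\F$ from $\langle q, c \rangle$, then it has one of fork depth at most $m$.
\end{lemma}
\begin{proof}
Take an accepting run from $\langle q, c \rangle$ with the fewest nodes, and suppose that its fork depth exceeds $m$.
Then two fork nodes $u$ and $v$, with $v$ strictly below $u$, carry the same state $p$.
The path from $u$ to $v$ traces a walk from $p$ to $p$ that starts with a fork edge.
This walk has no role edge, as otherwise going around it twice would give $p \succ p$.
Only role moves change the constant, so $u$ and $v$ have the same label.
Replacing the subtree at $u$ by the subtree at $v$ gives a smaller accepting run from $\langle q, c \rangle$, a contradiction.
\qed
\end{proof}

\subsection{A Query for Runs of Bounded Fork Depth}

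The moves of $\A$ form an ordinary word automaton over role expressions.
Write $q \Rightarrow p$ if a possibly empty sequence of moves leads from $q$ to $p$.
In that case, let $\RE_{q,p}$ be a regular expression for the words that label such sequences.
By the semantics of path atoms, for all $c, d \in \dom(\F)$:
\begin{equation}\label{eq:moves}
\parbox{0.85\textwidth}{there is a run from $\langle q, c \rangle$ that uses only moves and has leaf $\langle p, d \rangle$ if and only if $q \Rightarrow p$ and $\F \models \RE_{q,p}(c,d)$.}
\end{equation}

\begin{definition}\label{def:formula}
For $k \geq 0$, a state $q$, and a constant or variable $t$, let $\varphi_k(q,t)$ be the disjunction of the following formulas, where $y$ is a fresh variable:
\begin{enumerate}
\item[(a)] $\exists y . \RE_{q,\acc}(t,y)$, if $q \Rightarrow \acc$;
\item[(b)] $\exists y . \big[\RE_{q,p}(t,y) \wedge \p{C}(y)\big]$, for each test $\tr{p}{\p{C}}{\{\acc\}}$ with $q \Rightarrow p$;
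\item[(c)] $\exists y . \big[\RE_{q,p}(t,y) \wedge \bigwedge_{r \in P} \varphi_{k-1}(r,y)\big]$, for each fork $\tr{p}{\varepsilon}{P}$ with $q \Rightarrow p$, if $k \geq 1$.
\end{enumerate}
\end{definition}

The disjunction is not empty, since $q$ is $\acc$ or has a move or a test to $\acc$.

\begin{lemma}\label{lem:formula}
For all $k \geq 0$, $q \in Q$, and $c \in \dom(\F)$, we have $\F \models \varphi_k(q,c)$ if and only if there is an accepting run over $\F$ from $\langle q, c \rangle$ of fork depth at most $k$.
\end{lemma}
\begin{proof}
We use induction on $k$.
Cut a run at the first node that does not use a move.
This node is a leaf, uses a test, or uses a fork.
Hence an accepting run from $\langle q, c \rangle$ of fork depth at most $k$ exists if and only if some run from $\langle q, c \rangle$ that uses only moves has a leaf $\langle p, d \rangle$ such that
\begin{enumerate}
\item[(a)] $p = \acc$; or
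\item[(b)] there is a test $\tr{p}{\p{C}}{\{\acc\}}$ with $\p{C}(d) \in \F$; or
\item[(c)] $k \geq 1$ and there is a fork $\tr{p}{\varepsilon}{P}$ such that, for each $r \in P$, some accepting run from $\langle r, d \rangle$ has fork depth at most $k-1$.
\end{enumerate}
By~\eqref{eq:moves} and, in case (c), the induction hypothesis, these are the conditions expressed by the three kinds of disjuncts of $\varphi_k(q,c)$, with $d$ as the value of $y$.
\qed
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem~3]{cgm}}]\label{thm:main}
Every stratified DL automaton $\A$ is equivalent to the PQ $\varphi_m(\init, s)$, which is computable from $\A$.
\end{theorem}
\begin{proof}
If $s \notin \dom(\F)$, then neither holds in $\F$, because every disjunct contains a path atom starting at $s$.
Otherwise, apply Lemmas~\ref{lem:cut} and~\ref{lem:formula}.
Definition~\ref{def:formula} is effective by Kleene's theorem.
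\qed
\end{proof}

\begin{example}
Apart from its tests, the automaton for the query $\langle \R, \p{Risk}(s) \rangle$ of Example~\ref{ex:rules} has the transitions
\begin{align*}
&\tr{q_{\p{Vuln}}}{\p{Calls}}{\{q_{\p{Vuln}}\}}, &&\tr{q_{\p{Exp}}}{\varepsilon}{\{q_{\p{Vuln}}, q_{\p{Pub}}\}}, \\
&\tr{q_{\p{Risk}}}{\p{Runs}}{\{q_{\p{Exp}}\}}, &&\tr{q_{\p{Pub}}}{\varepsilon}{\{q_{\p{Exp}}\}}.
\end{align*}
It is stratified and $m = 1$.
After eliminating the path atoms for $\varepsilon$, we get
\begin{align*}
\varphi_0(q_{\p{Vuln}}, y) &\equiv \exists z . \big[\p{Calls}^*(y,z) \wedge \p{Vuln}(z)\big], \\
\varphi_0(q_{\p{Pub}}, y) &\equiv \p{Pub}(y) \vee \p{Exp}(y), \\
\varphi_1(q_{\p{Risk}}, s) &\equiv \p{Risk}(s) \vee \exists y . \big[\p{Runs}(s,y) \wedge \p{Exp}(y)\big] \\
&\qquad \vee \exists y . \big[\p{Runs}(s,y) \wedge \varphi_0(q_{\p{Vuln}}, y) \wedge \varphi_0(q_{\p{Pub}}, y)\big].
\end{align*}
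This simplifies to the query of Example~\ref{ex:rewriting}.
\end{example}

\begin{remark}
Suppose that path atoms are given by word automata and that each $\varphi_k(q, \cdot)$ is stored once, as a unary view.
The rewriting then consists of $(m+1)|Q|$ non-recursive view definitions with at most $|\delta| + 1$ disjuncts each, so it can be computed in time polynomial in the size of $\A$.
We claim no such bound for the unfolded PQ, or in terms of the query before normalisation.
\end{remark}

\section{From Positive Queries to UC2RPQs and GQL}\label{sec:gql}

Francis et al.~\cite[Theorem~11]{gpc} show that every UC2RPQ can be translated into GPC+, the pattern calculus underlying GQL extended with projection and union.
As in~\cite{cgm}, this is the sense in which we speak of a GQL query.
We can now assemble the full result.

\begin{theorem}\label{thm:gql}
Let $\gamma$ be a query with positive \Horn{} rules, and let $\gamma'$ be its normalisation or any other equivalent normal query.
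If $\DLA(\gamma')$ is stratified, then one can compute from $\gamma'$ a UC2RPQ, and hence a GQL query, equivalent to $\gamma$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:dla} and Theorem~\ref{thm:main}, $\gamma$ is equivalent to a computable PQ in which $\top$ does not occur.
Distribute $\wedge$ and $\exists$ over $\vee$, rename the bound variables apart, and pull the quantifiers out of the conjunctions.
The result is a UC2RPQ, to which the translation of~\cite{gpc} applies.
\qed
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Carral, Gruson, and Mani\`ere~\cite{cgm}, to whom DL automata, stratification, and both theorems above are due.
We know of no other proof of their result.
They also use Kleene's theorem for the stretches of a run between forks.
Our $\varphi_0$ is essentially their translation of automata without forks, and our disjuncts (c) have the shape of their recursive disjuncts.
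The difference lies in what makes the recursion stop.
Theirs must descend to a lower stratum, which a fork need not do.
They therefore first gather into a closure all sets of states reachable by $\varepsilon$-transitions, show that adding this closure is harmless, and split each run into an initial $\varepsilon$-part and a remainder.
Ours decreases a counter at every fork, so all forks are treated alike and Lemma~\ref{lem:formula} needs no hypothesis on cycles.
Lemma~\ref{lem:cut} then supplies the starting value of the counter.

The tools we use are classical.
Cutting a derivation tree between two equal labels is folklore for grammars and for Datalog.
Solving recursive equations by showing that derivation trees of a restricted shape suffice is the method that Esparza, Kiefer, and Luttenberger call derivation tree analysis~\cite{ekl}.
Bounded branching of derivations also underlies the ultralinear grammars of Ginsburg and Spanier~\cite{gs}.
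For $\mathcal{EL}$, Lutz and Sabellek~\cite{ls} use a different measure of branching, defined on minimal tree-shaped data, in their characterisation of rewritability into linear Datalog.

Other rewritings into path queries are known for linear $\mathcal{EL}$~\cite{linear} and for a quasi-linear fragment of $\mathcal{ELHI}$~\cite{quasi}.
Arpasi, Bednarczyk, and Ortiz~\cite{abo} rewrite a stratified fragment of $\mathcal{ELI}$ into nested path queries, by induction on the height of class names.
Their notion of stratification differs from the one considered here; see~\cite[Section~7]{cgm} for a comparison of these fragments.

\section{Conclusions and Future Work}\label{sec:conclusions}

A stratified DL automaton never needs to fork twice in the same state along one path (Lemma~\ref{lem:cut}), and the accepting runs of bounded fork depth are described by a PQ (Lemma~\ref{lem:formula}).
This is all that the rewriting of~\cite{cgm} requires.

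Since Lemma~\ref{lem:formula} does not assume stratification, a DL automaton is equivalent to a PQ as soon as some fixed fork depth suffices on every fact set in which it holds.
It would be interesting to know how hard this semantic property is to recognise.
A second question is which measure on runs should replace fork depth when the target language is nested path queries, an extension proposed in~\cite{cgm}.

\appendix

\section{The Formula of Carral, Gruson, and Mani\`ere}

Theorem~3 of~\cite{cgm} names a particular PQ as the rewriting.
This appendix checks that PQ, by a condensed form of the argument in~\cite{cgm}.

Let $\A$ be stratified.
For a state $q$, let $\mathcal{P}(q)$ be the least family of sets of states that contains $\{q\}$ and is closed under replacing a member $p$ of a set by the members of $P'$, for any transition $\tr{p}{\varepsilon}{P'}$.
Define
\[
\psi(q,t) = \bigvee_{P \in \mathcal{P}(q)} \; \bigwedge_{p \in P} \Big( \varphi_0(p,t) \vee \bigvee \exists y . \big[ \RE_{p,p'}(t,y) \wedge \bigwedge_{r \in P'} \psi(r,y) \big] \Big),
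\]
where the inner disjunction ranges over the transitions $\tr{p'}{\varepsilon}{P'}$ such that $p \Rightarrow p'$ and $p \succ r$ for all $r \in P'$.
As $p$ is reachable from $q$, we also have $q \succ r$, so the recursion is well founded.

This is the formula of~\cite[Definitions~7--10]{cgm} with three corrections.
\begin{enumerate}
\item Paths from $p$ are taken among all moves. The printed formula keeps only the states reachable from $q$ without forks, and these need not include $p$.
\item Role moves into $\acc$ are covered. Such moves do not arise from rules, but they are allowed in stratified automata. If the only transitions are $\tr{\init}{\p{C}}{\{\acc\}}$ and $\tr{\init}{\p{R}}{\{\acc\}}$, then the automaton holds in $\{\p{R}(s,c)\}$, whereas the printed formula is equivalent to $\p{C}(s)$.
\item The formula for $\acc$ is $\exists y . \varepsilon(t,y)$ instead of $\top$. This matters when $s \notin \dom(\F)$.
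\end{enumerate}

\begin{proposition}
Every stratified DL automaton is equivalent to $\psi(\init, s)$.
\end{proposition}
\begin{proof}
If $s \notin \dom(\F)$, then neither holds in $\F$.
For $c \in \dom(\F)$, call a state $p$ \emph{good at $c$} if there is an accepting run from $\langle p, c \rangle$.
We show by induction along $\succ$ that, for every $c \in \dom(\F)$, we have $\F \models \psi(q,c)$ if and only if $q$ is good at $c$.

Suppose that the disjunct for $P$ holds.
By Lemma~\ref{lem:formula}, \eqref{eq:moves}, and the induction hypothesis, all members of $P$ are good at $c$.
This property passes backwards through each replacement in the definition of $\mathcal{P}(q)$, so $q$ is good at $c$.

Conversely, let $q$ be good at $c$.
For each state $p$ that is good at $c$, fix a smallest accepting run $\rho_p$ from $\langle p, c \rangle$.
Start with $P = \{q\}$.
While the root of some $\rho_p$ with $p \in P$ uses a transition $\tr{p}{\varepsilon}{P'}$, replace $p$ by the members of $P'$.
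All members stay good at $c$ and the sum of the sizes of their runs decreases, so the process stops at some $P \in \mathcal{P}(q)$.
Let $p \in P$.
If $\rho_p$ has no fork node, then $\varphi_0(p,c)$ holds by Lemma~\ref{lem:formula}.
Otherwise $\rho_p$ starts with a role move and continues by moves to its first fork node, which uses some $\tr{p'}{\varepsilon}{P'}$.
Then $p \succ r$ for all $r \in P'$, and the corresponding inner disjunct holds by~\eqref{eq:moves} and the induction hypothesis.
\qed
\end{proof}

\end{document}
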